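# Error-free Recall in Locally Connected Hebbian Networks with History-dependent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random memories a locally connected Hebbian network can recall with a vanishing fraction of errors when its neurons make the best use of their history. Consider a chain in which every neuron is reciprocally connected to its $K$ nearest neighbors. It stores $m\approx\alpha K$ memories, $K\to\infty$, and its dynamics have a bounded number of iterations and bounded gain. If $\alpha<1/2$, then in a long enough chain any positive initial overlap suffices to bring the error rate below any prescribed level, with dichotomous signals and arbitrarily low activity. If $\alpha>1/2$, no such dynamics can go below an explicit positive error rate, whatever the length of the chain. The same threshold holds in every dimension, for every symmetric shape of the connection field, in a finite tissue containing one fully connected group of $O(K)$ neurons. Below the threshold, real-valued signals and polylogarithmically many iterations recover every bit of a long enough chain of length $e^{o(K)}$. In contrast, feed-forward networks of $O(K)$ neurons have a positive error rate at every load $\alpha>0$.

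## 1 Introduction

In a Hebbian associative memory [1], the recall of one pattern is disturbed by the crosstalk of all the others. Under the usual memoryless dynamics, exact recall costs a logarithmic factor: a fully connected network of $N$ neurons retrieves about $N/(2\log N)$ patterns [2]. Meilijson and Ruppin [3] treated the neuron as a Bayesian observer of its entire input history, and showed that this improves performance already in the second iteration. Their concern was cortex-like networks, with sparse connectivity and low activity. They also noticed that their formulas involve the frequencies of triangles and quadrilaterals in the wiring, for which they substituted the values of random wiring.

Local wiring is rich in such short cycles, and this paper asks what history-dependent neurons can gain from them. We find that they can cancel the crosstalk completely. With slightly more than two synapses per neuron for each stored memory, a chain can reproduce over time the fields of all the synapses it lacks. With fewer, errors are unavoidable.

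We use the following model. The memories $\xi^1,\dots,\xi^m$ and the true memory $\xi=\xi^{m+1}$ are independent and uniform in $\{\pm1\}^N$. The initial state $X$ agrees with $\xi$ at each neuron, independently, with probability $(1+\epsilon)/2$, where $0<\epsilon<1$. The *architecture* is a deterministic array $I_{ij}\in\{0,1\}$ with $I_{ii}=0$, where $I_{ij}=1$ means that $i$ receives a synapse from $j$. Two neurons are *linked* if a synapse joins them in either direction. In iteration $t$ neuron $j$ emits a signal $x_j^t\in[-1,1]$, and neuron $i$ observes the field

$$f_i^t=\frac1m\sum_j I_{ij}W_{ij}x_j^t,\qquad W_{ij}=\sum_{\mu=1}^{m+1}\xi_i^\mu\xi_j^\mu .\tag{1}$$

Signals depend on the neuron's own history $z_i^t=(x_i^s,f_i^s)_{s\le t}$ and on fresh private randomness:

$$x_i^{t}=F_i^{t}(X_i,U_i^{t};z_i^{t-1}).$$

After $T$ iterations, $x_i^{T+1}\in\{\pm1\}$ is the final state. The rules $F_i^t$ may depend on the neuron, the time, the architecture and all parameters, but not on the memories. We speak of *$(T,\Lambda)$-dynamics* if the gain is bounded in the mean,

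$$E_U\,|F_i^t(X_i,U;z)-F_i^t(X_i,U;z')|\le\Lambda|z-z'|.\tag{2}$$

This includes all Lipschitz signal functions, monotone or not. It also includes the sign signals and censoring rules of [3], once their thresholds are blurred by a fixed, arbitrarily small noise. The *error rate* is $N^{-1}\sum_iP(x_i^{T+1}\ne\xi_i)$.

Throughout, $K\to\infty$, $m/K\to\alpha\in(0,\infty)$, and $\epsilon$ is fixed. We distinguish two outcomes.

* Recall is *asymptotically error-free* if for all $\delta,p\in(0,1)$ there are $T,\Lambda$, independent of $K$, and $(T,\Lambda)$-dynamics whose error rate has $\limsup$ at most $\delta$. We require in addition that the signals lie in $\{-1,0,1\}$ and that each neuron fire with probability at most $p$ per iteration.
* A number $e$ is an *error floor* if, for all $T$ and $\Lambda$, every sequence of $(T,\Lambda)$-dynamics has error rate with $\liminf$ at least $e$.

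Floors will be expressed through the Bayes error of a neuron that sees $X_i$ and $\sqrt s\,\xi_i+Z$, with $Z$ standard normal. With $h=\operatorname{artanh}\epsilon$, this error is

$$\mathcal E(\epsilon,s)=\frac{1+\epsilon}2\,\Phi\Big(-\sqrt s-\frac h{\sqrt s}\Big)+\frac{1-\epsilon}2\,\Phi\Big(-\sqrt s+\frac h{\sqrt s}\Big).\tag{3}$$

In the notation of [3] it equals $1-Q(\epsilon,\epsilon^2/s)$. Below, $C_0$ is an absolute constant.

**Theorem 1 (the chain).** Let $K$ be even, $N\ge K$, and $I_{ij}=1$ exactly when $0<|i-j|\le K/2$.

(i) If $\alpha<1/2$ and $N\ge C_0m/\epsilon^2$, recall is asymptotically error-free.

(ii) If in addition $\log N=o(K)$, a history-dependent rule with unbounded real-valued signals recovers all $N$ bits of $\xi$, with probability tending to 1, in $(\log K)^{C(\alpha,\epsilon)}$ iterations.

(iii) If $\alpha>1/2$, then for any growth of $N$ there is an error floor

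$$\mathcal E\Big(\epsilon,\ \big(1-\tfrac1{2\alpha}\big)^{-2}-1\Big)>0 .$$

**Theorem 2 (tissues).** Let $\Gamma=-\Gamma\subset\mathbb R^d$ be a bounded open set of volume 1 whose boundary has measure zero. Place the neurons at the points of $K^{-1/d}\mathbb Z^d$ in a centered ball of fixed radius $R$. Connect $i\neq j$ if $i-j\in\Gamma$, or if both lie in the centered ball of radius $\rho<R$, the *hub*.

(i) If $\alpha<1/2$, there is a radius $\rho=\rho(\alpha,\Gamma)$ such that recall is asymptotically error-free for every $R>\rho$ for which $N\ge C_0m/\epsilon^2$.

(ii) If $\alpha>1/2$, then for all $0\le\rho<R$ there is a positive error floor, which may depend on $R$ and $\rho$.

**Theorem 3 (arbitrary wiring).** Let $K\le N=O(K)$.

(i) If every neuron is linked to at most $K$ others and $\alpha>1$, there is a positive error floor.

(ii) If every neuron receives at most $K$ synapses and there are no directed cycles, then for every $\alpha>0$ there is an error floor $\mathcal E(\epsilon,e^{1/\alpha}-1)$.

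Thus the simplest local wiring comes within a factor of two of the best reciprocal wiring of $O(K)$ neurons, even when its initial overlap is very small.

Earlier rigorous work on sparse architectures concerns memoryless dynamics. Komlós and Paturi [4] and Löwe and Vermet [5] obtain exact recall of order $K/\log N$ memories on graphs with a large spectral gap. A long chain has no such gap, and Theorem 1(ii) has no logarithmic loss. Studies of spatially organized networks have found localized activity, which can compete with retrieval [6, 7]. The sequel [8] to [3] treats general architectures and optimal signals, for two iterations. Optimality over whole classes of iterative rules has been proved when the noise matrix has independent entries [9] or is rotationally invariant [10]. The crosstalk matrix of a locally wired network has neither property.

Several ingredients come from other subjects. Projecting on the span of the memories is the idea of the pseudo-inverse learning rule [11], although here the synapses remain Hebbian. The completion of a low-rank matrix from overlapping blocks is known [12], as is its relation to rigidity [13, 14]. Growth from a seed is familiar from spatial coupling [15]. Our contribution is to carry out the completion by neuronal signalling alone, and to prove that no dynamics in the class above can do without it in these architectures.

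Section 2 explains the origin of the threshold. Section 3 constructs the dynamics, and section 4 derives the Bayesian bounds, with two longer calculations deferred to the appendices. Section 5 applies these results to the architectures of Theorems 1–3.

## 2 The rationale behind the threshold

Let $\Xi$ be the $N\times(m+1)$ matrix whose columns are the memories, and let $a_i$ be its $i$th row. Each neuron is then a vector $a_i\in\mathbb R^{m+1}$, and each synapse holds an inner product $W_{ij}=a_i\cdot a_j$. A vector is determined by its inner products with a spanning set. Now let a front advance through the tissue. By symmetry, about $K/2$ of the neighbors of a neuron on the front lie behind it. If $K/2>m$, they determine its vector. If $K/2<m$, they leave room to conceal a change of $\xi_i$.

For a set $A$ of neurons, let $\Xi_A$ be $\Xi$ with the rows outside $A$ set to zero. Put $H_{AB}=\Xi_A\Xi_B^T/m$ and $H=\Xi\Xi^T/m$, and write $^+$ for the pseudo-inverse. If $\Xi_B$ has rank $m+1$, then $\Xi_B^T(\Xi_B\Xi_B^T)^+\Xi_B$ is the identity. Hence, for every set $V$,

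$$H_{VV}=H_{VB}\,H_{BB}^+\,H_{BV}.\tag{4}$$

The left side involves pairs of neurons that need not be linked. The right side can be evaluated by sending signals back and forth.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ do not depend on $K$, which is always taken large. We record two known facts.

**Lemma 1** ([16, Theorem 4.4.5], [17, Theorem 1.1]). Let $A$ be a $k\times l$ matrix of independent random signs, or of independent standard normal variables. With absolute constants, and for all $t>0$:

(i) $P\big(\|A\|>C(\sqrt k+\sqrt l+t)\big)\le2e^{-t^2}$.

(ii) If $k\ge l$, the least singular value satisfies $P\big(s_{\min}(A)\le t(\sqrt k-\sqrt{l-1})\big)\le(Ct)^{k-l+1}+e^{-ck}$.

## 3 Recall below the threshold

A *$\theta$-sweep* is a partition $A_0,\dots,A_q$ of the neurons, together with sets $B_l\subset A_0\cup\dots\cup A_{l-1}$ for $1\le l\le q$, such that:

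* $A_0$ is fully connected;
* $B_l$ contains at least $(1+\theta)m$ neurons;
* every neuron of $A_l$ is reciprocally connected to every neuron of $B_l$.

In this section we assume that the architecture has a $\theta$-sweep and that $C_0m/\epsilon^2\le N\le Lm$. Here $\theta>0$ and $L$ are fixed and $q$ is bounded. Let $\Pi=HH^+$ be the orthogonal projection on the span of the memories.

**Lemma 2.** There are absolute constants $C_0$ and $\sigma\in(0,1)$, with $C_0\ge32/\sigma$, such that the following event $\mathcal G$ has probability at least $1-e^{-cm}$.

(a) All $\Xi_{B_l}$ have rank $m+1$, and the nonzero eigenvalues of $H$ and of all $H_{B_lB_l}$ lie in $[c,C]$.

(b) $|\Pi v|\le|v|/4$ for every $v$ with at most $\sigma N$ nonzero coordinates.

(c) $|\Pi(X-\epsilon\xi)|^2\le2m$.

**Proof.** Part (a) follows from Lemma 1. For $C_0\ge4$ the same lemma gives $\Xi^T\Xi\ge c_1N$ with an absolute $c_1>0$. Thus $|\Pi v|^2\le\|\Xi_S\|^2|v|^2/(c_1N)$ whenever $v$ is supported on $S$.

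There are at most $e^{\sigma N\log(e/\sigma)}$ sets $S$ of size $\lfloor\sigma N\rfloor$. Apply Lemma 1(i) to each, with $t^2=2\sigma N\log(e/\sigma)$. For $\sigma$ small and $C_0$ large, all of them satisfy $\|\Xi_S\|^2\le c_1N/16$, except with exponentially small probability. This is (b).

Given $\Xi$, the coordinates of $X-\epsilon\xi$ are independent, centered, bounded by 2 and of variance at most 1. The quadratic form in (c) therefore has mean at most $m+1$. Since $\|\Pi\|=1$ and $\|\Pi\|_F^2\le m+1$, (c) follows from the Hanson–Wright inequality [16, Theorem 6.2.1]. $\square$

We first allow unbounded real signals. Suppose that every neuron of $A$ receives a synapse from every other neuron of $B$. Then one iteration delivers $H_{AB}v$ to $A$: the neurons of $B$ signal their coordinates of $v$, the rest are silent, and each neuron of $A\cap B$ adds its own diagonal term $(m+1)v_i/m$. A *program* is a finite sequence of such steps,

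$$y^t=H_{A^tB^t}v^t ,$$

in which $v_i^t$, and likewise the output at $i$, is a Lipschitz function of the input at $i$ and of $y_i^1,\dots,y_i^{t-1}$. The program is *linear* if these functions are linear. Programs do not depend on $\Xi$.

Call a matrix $S=S(\Xi)$ *computable* if $\|S\|\le C$ on $\mathcal G$, and for every $\eta\in(0,1/e)$ some linear program multiplies its input by a matrix $\tilde S$ with $\|\tilde S-S\|\le\eta$ on $\mathcal G$. This program must have at most $C(\log1/\eta)^C$ steps, and its coefficients must be bounded independently of $K$ for each $\eta$.

**Lemma 3.** $H$ and $\Pi$ are computable.

**Proof.** Coordinate projections are computable, and so are sums and products of computable matrices.

Let $S$ be computable and positive semidefinite, with nonzero spectrum in $[c,C]$ on $\mathcal G$. The polynomial

$$p_k(x)=\frac{\big(1-(1-x/C)^k\big)^2}{x}$$

vanishes at 0 and is within $2(1-c/C)^k/c$ of $1/x$ on $[c,C]$. Hence $\|p_k(S)-S^+\|\le\eta/2$ for some $k=O(\log1/\eta)$. The degree of $p_k$ is $2k-1$ and its coefficients are at most $e^{O(k)}$. Approximating $S$ to accuracy $\eta e^{-Ck}=\eta^{O(1)}$ therefore changes $p_k(S)$ by at most $\eta/2$. So $S^+$ is computable.

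Let $V_l=A_0\cup\dots\cup A_l$. The block $H_{V_0V_0}$ is available in one step. Suppose $H_{V_{l-1}V_{l-1}}$ is computable. Then so are its sub-block $H_{B_lB_l}$ and, by Lemma 2(a), $H_{B_lB_l}^+$. So are $H_{V_lB_l}=H_{V_{l-1}B_l}+H_{A_lB_l}$ and, by reciprocity, $H_{B_lV_l}$. By (4), $H_{V_lV_l}$ is computable. After $q$ stages we obtain $H$, and then $\Pi=HH^+$. $\square$

**Lemma 4.** For every $\delta\in(0,1/e)$ there is a program of at most $C(\log1/\delta)^C$ steps with the following property. On input $X$ its output lies in $[-1,1]^N$, and on $\mathcal G$ the output equals $\xi_i$ at all but $\delta N$ neurons. The number $\delta$ may depend on $K$.

**Proof.** Let $\psi(y)=\max(-1,\min(1,2y))$, acting coordinatewise. Let $\tilde\Pi$ approximate $\Pi$ to accuracy $\eta=\epsilon\sqrt{\sigma\delta}/8$, and set

$$u^0=\tilde\Pi X/\epsilon,\qquad u^{k+1}=\tilde\Pi\,\psi(u^k),\qquad e_k=|u^k-\xi| .$$

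Since $\Pi\xi=\xi$, Lemma 2(c) gives $e_0\le(\sqrt{2m}+\eta\sqrt N)/\epsilon\le\frac12\sqrt{\sigma N}$.

We have $\psi(u_i^k)=\xi_i$ whenever $|u_i^k-\xi_i|\le1/2$. Hence $\psi(u^k)-\xi$ has at most $4e_k^2$ nonzero coordinates, and its norm is at most $2e_k$. If $e_k\le\frac12\sqrt{\sigma N}$, Lemma 2(b) applies and gives

$$e_{k+1}\le e_k/2+\eta\sqrt N\le\tfrac12\sqrt{\sigma N}.$$

Thus $e_k\le2^{-k}e_0+2\eta\sqrt N$ for all $k$. Once $2^{-k}\le\sqrt\delta/2$ we have $4e_k^2\le\delta N$, and we output $\psi(u^k)$. $\square$

It remains to replace real signals by sparse spikes. This requires showing that the signals are not concentrated on a few neurons.

**Lemma 5.** Under the assumptions of this section, recall is asymptotically error-free.

**Proof.** Fix $\delta$ and the program of Lemma 4. Constants may now depend on this program. We first show that

$$E\big[1_{\mathcal G}\,(v_i^t)^4\big]\le C\quad\text{for all } i,t.\tag{5}$$

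Let hats denote the run in which the row $a_i$ is replaced by zero. For $j\ne i$, the variables $\hat v_j^t$ are independent of $a_i$. Put $w_0=1$ and $w_t=1+\max_{s\le t}|y_i^s|$, so that $|v_i^t|\le Cw_{t-1}$. On $\mathcal G$, the matrix $H$ and hence its rows and columns have bounded norm. Induction on $t$ gives $\sum_{j\ne i}(v_j^t-\hat v_j^t)^2\le Cw_{t-1}^2$. Consequently

$$|y_i^t|\le|a_i\cdot\hat u^t|+Cw_{t-1},\qquad \hat u^t=\frac1m\sum_{j\in B^t\setminus\{i\}}\hat v_j^t\,a_j .$$

The event $\{\|\hat H\|\le C\}$ contains $\mathcal G$, and on it $|\hat u^t|\le C$. This event and $\hat u^t$ are jointly independent of $a_i$. So $a_i\cdot\hat u^t$ has a bounded fourth moment on this event, and (5) follows by induction.

Now replace each step of the program by $k$ iterations. Neuron $j\in B^t$ computes its value $\tilde v_j^t$ from what it has received and clips it to $[-b,b]$, obtaining $\bar v_j$. In each of the $k$ iterations it fires the sign of $\bar v_j$ with probability $p|\bar v_j|/b$. Each neuron of $A^t$ averages its $k$ fields, including the diagonal term due to its own spikes, and multiplies by $b/p$. The result is $H_{A^tB^t}(\bar v+\zeta)$, where $E\zeta_j^2\le b^2/(pk)$ given the memories and the past.

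By (5), clipping $v^t$ changes it by at most $CN/b^2$ in mean square on $\mathcal G$. Clipping is 1-Lipschitz, so induction gives

$$E\big[1_{\mathcal G}\,|\tilde v^t-v^t|^2\big]\le CN\Big(\frac1{b^2}+\frac{b^2}{pk}\Big),$$

with $C$ independent of $b$ and $k$. The same bound holds for the output. Let the final state of each neuron be a random sign whose mean is its output. Taking $b$ large and then $k$ large makes the error rate at most $2\delta+o(1)$. The firing probabilities are Lipschitz functions of the history, so (2) holds with $\Lambda$ independent of $K$. $\square$

## 4 Bayesian bounds above the threshold

In the *Gaussian model*, $\xi$ remains binary and the entries of the other $m$ memories are independent standard normal variables. Thus $W_{ij}=\xi_i\xi_j+g_i\cdot g_j$, with independent standard normal vectors $g_i\in\mathbb R^m$. The next lemma, proved in Appendix A, lets us work in this model.

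**Lemma 6.** Fix $L,T,\Lambda$. Consider any architecture with $N\le Lm$, any $(T,\Lambda)$-dynamics and any set $S$ of neurons. The expectations of $m^{-1}\sum_{i\in S}\xi_ix_i^{T+1}$ in the binary and Gaussian models differ by $o(1)$, uniformly over these choices.

In the Gaussian model we consider an *informed observer* of neuron $i$. It knows $X$, the weights of all existing synapses, and $\xi_j$ for every $j\ne i$. No dynamics can estimate $\xi_i$ better than this observer.

The following lemma is a quantitative counterpart of the vertex-addition step of rigidity theory [14, Proposition 3.5]. The algebraic statement does not suffice here, because we need a bound that survives as $m\to\infty$.

**Lemma 7.** Let $N\le Lm$, and order the neurons. Suppose that neuron $i$ and each later neuron is linked to at most $(1-\theta)m$ of its predecessors. In the Gaussian model, the informed observer of $i$ errs with probability at least $c(\theta,L,\epsilon)>0$.

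**Proof.** Fix $\xi_j$ for $j\ne i$. We construct vectors $g_v'$ such that $(\xi_i=-1,g')$ produces the same weights as $(\xi_i=+1,g)$ with probability $1-o(1)$, and such that $g'$ has bounded relative entropy with respect to the law of $g$.

For $v<i$ put $g_v'=g_v$. For $v\ge i$, let $A$ and $A'$ be the matrices whose rows are $g_j$ and $g_j'$, as $j$ runs over the predecessors linked to $v$. Equality of the weights means

$$A'g_v'=Ag_v+s_v ,\tag{6}$$

where $s_v$ has entry $\pm2$ for a link involving $i$, and entry 0 otherwise. In particular $\sum_v|s_v|^2\le4N$.

Let $D_v=\sum_{j\le v}|g_j'-g_j|^2$, so that $\|A-A'\|_F^2\le D_{v-1}$. By Lemma 1(ii), there is $c>0$ such that with probability $1-o(1)$ all the matrices $A$ satisfy $s_{\min}(A)\ge2c\sqrt m$. Call step $v$ *regular* if this inequality holds at $v$ and $D_{v-1}\le c^2m/4$. In that case $s_{\min}(A')\ge c\sqrt m$.

At an irregular step, or if $v$ has no linked predecessor, put $g'_v=g_v$. At a regular step, let $\Pi_0$ and $\Pi_1$ be the projections on the row spaces of $A$ and $A'$. With a fresh standard normal vector $\gamma$, put

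$$g_v'=A'^+(Ag_v+s_v)+(\mathrm{Id}-\Pi_1)\big((\mathrm{Id}-\Pi_0)g_v+\Pi_0\gamma\big).\tag{7}$$

This satisfies (6), and

$$g_v'-g_v=A'^+\big((A-A')g_v+s_v\big)+(\mathrm{Id}-\Pi_1)\Pi_0(\gamma-g_v).$$

Moreover $(\mathrm{Id}-\Pi_1)\Pi_0=(\mathrm{Id}-\Pi_1)(A-A')^T(A^+)^T$. Therefore

$$E\big[\,|g_v'-g_v|^2\mid\text{past}\,\big]\le C\,(D_{v-1}+|s_v|^2)/m .\tag{8}$$

It follows that $ED_N\le(1+C/m)^N\,4CN/m=O(1)$. By Markov's inequality, all steps are regular with probability $1-o(1)$.

We turn to the entropy. Given the past, $(\mathrm{Id}-\Pi_0)g_v+\Pi_0\gamma$ is standard normal and independent of $Ag_v+s_v\sim N(s_v,AA^T)$. If the latter law were $N(0,A'A'^T)$, the vector (7) would be standard normal. So the relative entropy of the conditional law of $g_v'$, with respect to the standard normal law, is

$$\tfrac12 s_v^T(A'A'^T)^{-1}s_v+\tfrac12\sum_k(\tau_k^2-1-\log\tau_k^2),\tag{9}$$

where the $\tau_k$ are the singular values of $(A'A'^T)^{-1/2}A$. This matrix is within Frobenius distance $\sqrt{D_{v-1}/(c^2m)}\le1/2$ of $(A'A'^T)^{-1/2}A'$, whose rows are orthonormal. By Mirsky's inequality, $\sum_k(\tau_k-1)^2\le D_{v-1}/(c^2m)\le1/4$. Hence (9) is also bounded by the right side of (8).

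By convexity and the chain rule, the relative entropy of the whole array $g'$ is at most the sum of the expectations of (9), which is at most a constant $C_1$. Passing from vectors to weights cannot increase it. The Bretagnolle–Huber inequality states that the two error probabilities of any test between two such laws add up to at least $\frac12e^{-C_1}$. The weights produced by $(-1,g')$ are within $o(1)$ in total variation of those produced by $(+1,g)$. Finally, given $X_i$, each value of $\xi_i$ has probability at least $(1-\epsilon)/2$. The observer's error is thus at least $\frac14(1-\epsilon)e^{-C_1}-o(1)$. $\square$

For the chain, an explicit likelihood ratio gives a bound that does not deteriorate with $N$. The calculation is in Appendix B.

**Lemma 8.** Consider the Gaussian model on the chain, with $\alpha>1/2$, and let $s=(1-\frac1{2\alpha})^{-2}-1$. Uniformly in $N$ and $i$, the informed observer errs with probability at least $\mathcal E(\epsilon,s)-o(1)$.

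In a feed-forward network the weights may well determine $\xi_i$. The obstacle there is that the information cannot reach the neuron.

**Lemma 9.** Consider the Gaussian model on an architecture with no directed cycles, in which each neuron receives at most $K$ synapses. For fixed $T$, every neuron errs with probability at least $\mathcal E(\epsilon,e^{1/\alpha}-1)-o(1)$, uniformly.

**Proof.** Order the neurons so that all synapses point forward. The signals of neuron $j$ then depend only on the data of $j$ and its predecessors. Write $a_j=(\xi_j,g_j)$, and let $e_0$ be the first coordinate vector. Let $j_1<\dots<j_k$, with $k\le K$, be the neurons that project to $i$. Define

$$V_l=\operatorname{span}\Big\{\sum_{r\le l}x_{j_r}^ta_{j_r}:\ 1\le t\le T\Big\},\qquad d_l=\operatorname{dist}(e_0,V_l)^2 .$$

Given the data of its predecessors, the fields of neuron $i$ amount to the products $a_i\cdot u$ for $u\in V_k$. These form a Gaussian observation of $\xi_i$ with signal-to-noise ratio

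$$\sup_{0\ne u\in V_k}\frac{(u\cdot e_0)^2}{|u|^2-(u\cdot e_0)^2}=\frac1{d_k}-1 .$$

Let $a=a_{j_l}$, and let $a^\perp$ be its component orthogonal to $V_{l-1}$. Let $Z_l$ be the inner product of $a$ with the unit vector along the component of $e_0$ orthogonal to $V_{l-1}$ (any unit vector, if that component is zero). Since $V_l\subset V_{l-1}+\mathbb Ra$,

$$d_l\ge d_{l-1}\big(1-Z_l^2/|a^\perp|^2\big).$$

The space $V_{l-1}$ has dimension at most $T$ and is determined by the predecessors of $j_l$. Given their data, $EZ_l^2=1$ and $EZ_l^4\le3$, and $|a-a^\perp|$ has a bounded fourth moment. Hence, in probability, $\max_lZ_l^2=o(m)$, $|a^\perp|^2=m(1+o(1))$ uniformly in $l$, and $\sum_lZ_l^2\le K+o(m)$. Since $d_0=1$, we get $d_k\ge e^{-1/\alpha}-o(1)$ in probability. The claim follows because $\mathcal E$ is continuous and decreasing in $s$. $\square$

## 5 Some specific architectures

### 5.1 The chain

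Let $n=K/2$ and suppose $\alpha<1/2$. Choose $\theta>0$ with $n\ge(1+2\theta)m$ for large $K$. Cut the chain into segments whose lengths lie between $N_0=\lceil\max(K,C_0m/\epsilon^2)\rceil$ and $2N_0$.

In each segment let $A_0$ consist of the first $n$ neurons. Let $A_1,A_2,\dots$ be the following intervals of length $\lfloor\theta m\rfloor$, the last possibly shorter. Let $B_l$ consist of the $n-\lfloor\theta m\rfloor$ neurons just before $A_l$. This is a $\theta$-sweep with a bounded number of stages.

Non-adjacent segments are not linked. We can therefore run all odd segments together and then all even ones, keeping the others silent. Lemma 5 gives Theorem 1(i). For (ii), apply Lemma 4 with $\delta=1/(4N_0)$. A segment then has no error at all on its event $\mathcal G$, and the probability that $\mathcal G$ fails in some segment is at most $Ne^{-cm}\to0$.

Now let $\alpha>1/2$. Divide the chain into $\lceil N/m\rceil$ intervals $S$ of length at most $m$. The final states in $S$ depend only on the neurons within distance $Tn$ of $S$, of which there are $O(m)$. Applying Lemma 6 to each of these subnetworks shows that the binary and Gaussian error rates differ by $o(1)$. Lemma 8 gives Theorem 1(iii). $\square$

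### 5.2 Tissues

Suppose $\alpha<1/2$. Let $\Gamma_r$ be the set of points at distance more than $r$ from the complement of $\Gamma$. For a unit vector $e$ put

$$\Gamma(e)=\{b\in\Gamma_r:\ b\cdot e<-3r\}.$$

This set contains the $r$-neighborhood of $\{b\in\Gamma_{2r}:b\cdot e<-4r\}$. By the symmetry of $\Gamma$, the volume of the latter tends to $1/2$ as $r\to0$, uniformly in $e$. We can therefore fix $r,\theta>0$ such that, for large $K$, every translate of every $\Gamma(e)$ contains at least $(1+\theta)m$ lattice points. Take $\rho\ge r$ with $4r\rho\ge\sup_{b\in\Gamma}|b|^2$.

Let $A_0$ be the hub. Divide the rest of the ball into shells $\rho+kr<|x|\le\rho+(k+1)r$, and divide each shell into finitely many cells of diameter at most $r$. List the cells $A_l$ shell by shell. Choose a point $x$ in the cell $A_l$, and let $B_l$ be the set of lattice points in $x+\Gamma(x/|x|)$.

If $i\in A_l$ and $j=x+b\in B_l$, then $j-i$ is within $r$ of $b\in\Gamma_r$, so $i$ and $j$ are connected. Also

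$$|j|^2\le|x|^2-6r|x|+|b|^2\le(|x|-r)^2 ,$$

so $j$ lies in the hub or in an earlier shell. We have a $\theta$-sweep with a bounded number of stages, and Lemma 5 gives Theorem 2(i).

Suppose $\alpha>1/2$, and order the neurons by their distance from the origin. If $v$ is outside the hub and $j$ is a predecessor linked to $v$, then $j-v\in\Gamma$ and $(j-v)\cdot v<0$. By symmetry, at most half of the $K(1+o(1))$ lattice points of $\Gamma$ qualify. This is at most $(1-\theta)m$ for some $\theta>0$. Lemma 7 thus applies to every neuron outside the hub, and these form a positive fraction of the tissue. Lemma 6 gives Theorem 2(ii). $\square$

### 5.3 Arbitrary wiring

If every neuron is linked to at most $K$ others and $\alpha>1$, any ordering satisfies the hypothesis of Lemma 7 for every $i$. With Lemma 6 this gives Theorem 3(i). Lemmas 9 and 6 give Theorem 3(ii). $\square$

## 6 Discussion

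The two-iteration analysis of random wiring in [3] found performance to be independent of the reciprocity of synapses, and found tail-censoring to work best when $K$ is of order $\sqrt{Nm}$. Local wiring with a longer history behaves differently. The connectivity that matters is $K=2m$, whatever the value of $N$, and feedback is essential. A chain in which each neuron listens to $K/2$ neighbors on each side is asymptotically error-free up to $\alpha=1/2$. If each neuron listens instead to $K$ neighbors on one side, Theorem 3(ii) gives an error floor at every load.

The floor of the reciprocal chain is appreciable. At initial similarity $0.75$, the value used in [3], it is about $0.002$ at $\alpha=0.75$, $0.035$ at $\alpha=1$ and $0.15$ at $\alpha=2$.

These are capacity results, and the dynamics that attain them are not offered as a model of cortex. The neurons use a clock and their approximate position, and the number of iterations, although independent of $K$, is very large. For binary memories the error floors are proved for bounded time and gain only. Lemmas 7 and 8 hold for every decoder, but in the Gaussian model.

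Several questions remain open. We do not know whether the hub can be removed when $d\ge2$, or whether the floor in Theorem 2(ii) stays positive as $R\to\infty$. We have not shown that the explicit floors are attained, and we have not treated the critical load $\alpha=1/2$.

## Appendix A: From binary to Gaussian memories

We prove Lemma 6 by Lindeberg's replacement method. The method has been used for iterations driven by matrices with independent entries [18]. Here the matrix is an arbitrary mask applied to a Gram matrix, so we give a direct argument.

Condition on $\xi$ and $X$, and let $\ell=\log m$. Set each Gaussian entry to zero if its modulus exceeds $\ell$. This alters the array with probability $o(1)$, preserves symmetry, and changes the variance by less than any power of $1/m$.

We replace the $Nm$ entries $g_j^\mu$ one at a time. In every intermediate array the entries are independent, symmetric, bounded by $\ell$ and of variance at most 1. An event is *overwhelming* if its complement has probability $O(m^{-D})$ for every $D$. We write $Y\prec b$ if $|Y|\le m^\eta b$ is overwhelming for every $\eta>0$. All estimates are uniform over arrays and indices.

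**Step 1: the norm.** Let $M_{ij}=I_{ij}W_{ij}/m$. The matrices $Z_\mu=(I_{ij}g_i^\mu g_j^\mu)$ are independent and centered, and $\|Z_\mu\|\le\ell^2N$. Both $EZ_\mu Z_\mu^T$ and $EZ_\mu^TZ_\mu$ are diagonal, with entries at most $N$. The matrix Bernstein inequality [19, Theorem 1.6] gives

$$P\Big(\Big\|\sum_\mu Z_\mu\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{mN+\ell^2Nt/3}\Big).$$

The true memory contributes at most $L$ to $\|M\|$. Taking $t=m\ell^4$, we see that $\|M\|\le2\ell^4$ is overwhelming.

**Step 2: smoothing.** Let $w=e^{-\sqrt{\log m}}$. For each value of $U$, convolve $F_i^t$ in the variable $z$ with a centered Gaussian of standard deviation $w$. The new rules $\tilde F$ are bounded by 1, and their derivatives of order at most four are bounded by $Cw^{-4}=m^{o(1)}$. By (2),

$$E_U|\tilde F(\tilde z)-F(z)|^2\le2\Lambda(|\tilde z-z|+Cw).$$

Run both dynamics with the same private randomness, on an array with $\|M\|\le2\ell^4$. The quantity $d_t=N^{-1}\sum_iE_U|\tilde z_i^t-z_i^t|^2$ satisfies

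$$d_0=0,\qquad d_{t+1}\le d_t+C\ell^8(\sqrt{d_t}+w).$$

Since $w$ decays faster than any power of $1/\ell$, we get $d_{T+1}\to0$. We may therefore use the smooth rules, and condition on the private randomness as well.

**Step 3: the influence of one entry.** Fix $(j,\mu)$, and treat $u=g_j^\mu\in[-\ell,\ell]$ as a parameter. The bounds below hold for the supremum over $u$, on events determined by the other entries. Since $I_{jj}=0$, we have $M(u)=M(0)+u\Delta$, where

$$\Delta=(e_jb^T+b'e_j^T)/m,\qquad b_k=I_{jk}g_k^\mu,\qquad b'_k=I_{kj}g_k^\mu ,$$

and $e_j$ is the $j$th coordinate vector. Thus $\|\Delta\|\prec m^{-1/2}$ and $\|M(u)\|\prec1$. We claim that also

$$|\Delta x^t|\prec m^{-1/2}.\tag{10}$$

Let $\hat M$ and $\hat x^t$ be the matrix and the trajectory when memory $\mu$ is deleted. They are independent of that memory. The $k$th coordinate of $(M-\hat M)\hat x^t$ is $m^{-1}g_k^\mu\sum_lI_{kl}g_l^\mu\hat x_l^t$, which is $\prec m^{-1/2}$ by Hoeffding's inequality. Hence

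$$|f^t-\hat f^t|\le\|M\|\,|x^t-\hat x^t|+|(M-\hat M)\hat x^t|,$$

and the last term is $\prec1$. The rules have Lipschitz constants $m^{o(1)}$, so induction gives $|x^t-\hat x^t|\prec1$. Using Hoeffding's inequality again,

$$|b\cdot x^t|\le|b\cdot\hat x^t|+|b|\,|x^t-\hat x^t|\prec\sqrt m .$$

Together with $|x_j^t|\le1$, this proves (10).

**Step 4: replacement.** Let $\partial=d/du$. We show by induction on $t$ that

$$|\partial^kx^t|+|\partial^kf^t|\prec m^{-k/2},\qquad1\le k\le4.\tag{11}$$

The vector $x^1$ does not depend on $u$. For the fields,

$$\partial^kf^t=M\,\partial^kx^t+k\,\Delta\,\partial^{k-1}x^t .$$

The last term is controlled by (10) when $k=1$, and by $\|\Delta\|\prec m^{-1/2}$ when $k\ge2$. By the chain rule, $\partial^kx^{t+1}$ is a sum of boundedly many coordinatewise products of derivatives of earlier signals and fields. In each product the orders add up to $k$, and the coefficients are at most $m^{o(1)}$. The Euclidean norm of a coordinatewise product is at most the product of the norms, so (11) follows.

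For $\Psi(u)=m^{-1}\sum_{i\in S}\xi_ix_i^{T+1}$ we obtain

$$|\partial^4\Psi|\le\frac{\sqrt N}{m}\,|\partial^4x^{T+1}|\prec m^{-5/2}.$$

Off the overwhelming events, the same recursions bound all four derivatives by a fixed power of $m$. The two laws of $u$ have zero first and third moments, bounded fourth moments, and second moments that agree to every polynomial order. By Taylor's theorem, one replacement changes $E\Psi$ by at most $m^{-5/2+o(1)}$. There are at most $Lm^2$ replacements, so the total change tends to zero. $\square$

## Appendix B: The likelihood ratio in the chain

We prove Lemma 8. Additional information can only help the observer. We may thus extend the chain to have at least $n=K/2$ neurons on each side of $i$, and reveal all the norms $|g_v|$. Relabel $i$ as 0. Replacing $g_j$ by $\xi_jg_j$, we may assume that $\xi_j=1$ for $j\ne0$. The observer then sees the band of the Gram matrix of the $g_v$, except that $\xi_0$ is added to each entry $g_0\cdot g_j$, $0<|j|\le n$. Put

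$$\nu=m-n,\qquad\lambda=\lim n/\nu=1/(2\alpha-1).$$

**Factorization.** We use the clique factorization of the Wishart law (cf. [20]), which in this case can be derived as follows. Let $G_v$ be the Gram matrix of the $n$ vectors preceding $g_v$, and let $G_v^*$ be the Gram matrix of these together with $g_v$. Given all earlier vectors, the $n$ new inner products are $N(0,G_v)$. The squared distance of $g_v$ from the span of the $n$ vectors is an independent $\chi^2_\nu$ variable. So the new data have conditional density proportional to

$$(\det G_v^*)^{(\nu-2)/2}\,(\det G_v)^{-(\nu-1)/2}\,e^{-|g_v|^2/2}.\tag{12}$$

This involves only entries in the band, and the same holds at the left end of the chain, where there are fewer predecessors. The joint density is the product of these factors, and only those with $0\le v\le n$ depend on $\xi_0$. Suppose that $\xi_0=+1$. Let $\ell_v$ be the logarithm of the ratio of factor $v$ under the hypothesis $-1$ to the same factor under $+1$. Under $-1$, each product $g_0\cdot g_j$ is read as $g_0\cdot g_j+2$.

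Fix $v$. Let $J=\{v-n,\dots,v-1\}\setminus\{0\}$, let $G$ be the Gram matrix of $(g_j)_{j\in J}$, and let $y=(g_0\cdot g_j)_{j\in J}$. With $\mathbf 1$ the vector of ones, put

$$R=|g_0|^2-y^TG^{-1}y,\qquad w=\mathbf 1^TG^{-1}\mathbf 1,\qquad D=-4\,\mathbf 1^TG^{-1}y-4w .$$

Here $R$ is the squared distance of $g_0$ from the span of $(g_j)_{j\in J}$. Under the hypothesis $-1$ it is read as $R+D$.

For $v\ge1$, write $g_v=\sum_{j\in J}\beta_jg_j+r\omega$, where $\omega$ is a unit vector orthogonal to that span and $r>0$. Put

$$\zeta=g_0\cdot\omega,\qquad\kappa=\Big(1-\sum_j\beta_j\Big)\Big/r .$$

Adjoining $g_v$ to the span lowers $R$ by $\zeta^2$, and lowers $R+D$ by $(\zeta+2\kappa)^2$. Taking Schur complements in (12), we find

$$\ell_0=\frac{\nu-2}2\log\Big(1+\frac DR\Big),$$

$$\ell_v=-\frac12\log\Big(1+\frac DR\Big)+\frac{\nu-2}2\log\frac{1-(\zeta+2\kappa)^2/(R+D)}{1-\zeta^2/R},\qquad1\le v\le n.\tag{13}$$

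**Sizes of the terms.** We use the following distributional facts.

* $R$ and $r^2$ are $\chi^2_{m-|J|}$ variables, and $w$ is distributed as $|J|/\chi^2_{m-|J|+1}$.
* Given $(g_j)_{j\in J}$, the variable $\mathbf 1^TG^{-1}y$ is $N(0,w)$.
* Given all vectors preceding $g_v$, the sum $\sum_j\beta_j$ is $N(0,w)$.
* Let $\mathcal F_v$ be generated by those vectors, $\beta$ and $r$. Given $\mathcal F_v$, the vector $\omega$ is uniform on the unit sphere of a space of dimension $\nu+1$. Hence $\zeta$ is conditionally symmetric, with variance $R/(\nu+1)$ and fourth moment at most $3R^2/(\nu+1)^2$. Unconditionally, $\zeta$ is standard normal.

Let $\tilde O$ hide powers of $\log m$. With probability $1-o(1)$, simultaneously for all $v$,

$$R,\ r^2=\nu+\tilde O(\sqrt m),\qquad w=\lambda+o(1),\qquad D,\ \zeta=\tilde O(1),\qquad\kappa=\tilde O(m^{-1/2}).$$

On this event the matrices in (12) are positive definite under both hypotheses, so the formulas for $\ell_v$ are valid. They give $\ell_0=D/2+o(1)$, which converges in law to $N(-2\lambda,4\lambda)$. For $v\ge1$ we have

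$$\frac{(\zeta+2\kappa)^2}{R+D}-\frac{\zeta^2}R=\frac{4\kappa\zeta+4\kappa^2}R-\frac{\zeta^2D}{R^2}+\tilde O(m^{-5/2}).$$

Substituting this in (13),

$$\ell_v=-\frac{2\nu}R\,\kappa\zeta-2\kappa^2+\frac D{2R}\Big(\frac{(\nu+1)\zeta^2}R-1\Big)+\tilde O(m^{-3/2}).\tag{14}$$

**Summation.** The remainders in (14) sum to $o(1)$. The third terms are martingale differences whose conditional variances sum to $\tilde O(1/m)$, so their sum tends to zero in probability.

Given the vectors preceding $g_v$, the variable $(1-\sum_j\beta_j)^2$ has mean $1+w$ and variance $4w+2w^2$. Therefore $\sum_{v=1}^n\kappa^2\to\lambda(1+\lambda)$ in probability.

The first terms in (14) are also martingale differences. Their conditional variances sum to $4\lambda(1+\lambda)+o(1)$ and their conditional fourth moments sum to $o(1)$, in probability. We apply the martingale central limit theorem conditionally on $(g_j)_{j\le0}$. Their sum is asymptotically $N(0,4\lambda(1+\lambda))$ and asymptotically independent of $\ell_0$. Altogether,

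$$\sum_{v=0}^n\ell_v\ \Longrightarrow\ N(-2s,4s),\qquad s=\lambda+\lambda(1+\lambda)=\Big(1-\frac1{2\alpha}\Big)^{-2}-1 .$$

This is the law of the log-likelihood ratio of the observation $\sqrt s\,\xi_0+Z$ when $\xi_0=+1$. Let $\pi_\pm=(1\pm\epsilon X_0)/2$ be the prior probabilities. Given $X_0$, the Bayes error is the expectation under $+1$ of $\min(\pi_+,\pi_-\exp\sum_v\ell_v)$, a bounded continuous function of $\sum_v\ell_v$. Averaging over $X_0$, it converges to $\mathcal E(\epsilon,s)$. The law of $\sum_v\ell_v$ depends on neither $N$ nor $i$, which gives the uniformity. $\square$

## References

[1] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA*, 79:2554–2558, 1982.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory*, 33:461–482, 1987.

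[3] I. Meilijson and E. Ruppin. History-dependent attractor neural networks. Tel-Aviv University, manuscript dated March 31, 1997. Short version in *Advances in Neural Information Processing Systems 5*, 1993.

[4] J. Komlós and R. Paturi. Effect of connectivity in an associative memory model. *J. Comput. System Sci.*, 47:350–373, 1993.

[5] M. Löwe and F. Vermet. Capacity of an associative memory model on random graph architectures. *Bernoulli*, 21:1884–1910, 2015.

[6] Y. Roudi and A. Treves. An associative network with spatially organized connectivity. *J. Stat. Mech.*, P07010, 2004.

[7] A. Anishchenko and A. Treves. Autoassociative memory retrieval and spontaneous activity bumps in small-world networks of integrate-and-fire neurons. *J. Physiol. Paris*, 100:225–236, 2006.

[8] I. Meilijson and E. Ruppin. Optimal signalling in attractor neural networks. *Network*, 5:277–298, 1994.

[9] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. arXiv:2002.12903, 2020.

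[10] R. Dudeja, S. Liu and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.

[11] I. Kanter and H. Sompolinsky. Associative recall of memory without errors. *Phys. Rev. A*, 35:380–392, 1987.

[12] W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *Advances in Neural Information Processing Systems 27*, 2014.

[13] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 31:1621–1641, 2010.

[14] E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. arXiv:1404.6989; *Bernoulli*, 24:386–407, 2018.

[15] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun and L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*, 2:021005, 2012.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

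[17] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62:1707–1739, 2009.

[18] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061, 2024.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[20] A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.*, 21:1272–1317, 1993.
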